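# The Optimal Rate of Algorithmic Convergence for Randomized Regression Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many trees does a random forest need in order to predict nearly as well as the infinite forest? Lopes, Wu and Lee (2019) use hold-out or out-of-bag labels to measure the gap between the two mean-squared errors. The quantiles of this gap typically decay like $1/\sqrt t$ in the ensemble size $t$. We determine how small the gap can be made from the same inputs. With $t$ trees and $m$ labels, the smallest gap that any aggregation rule can guarantee with probability $1-\alpha$ has order $\log(1/\alpha)\,(1/t+1/\sqrt{tm})$. We also find the exact leading constant at high confidence. It has a phase transition at an explicit value of $t/m$, below which further labels are of no help. A single convex reweighting of the trees attains the lower bound on both sides of the transition, at all confidence levels in the range considered. For bagging and random forests with any bounded base algorithm, out-of-bag samples achieve the optimal order, so no data need be held out.

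## 1. Introduction

Bagging and random forests (Breiman, 1996, 2001) average a finite number of randomized regression functions. The average is a Monte Carlo approximation to an infinite ensemble, and the user must decide when the approximation is good enough. Lopes, Wu and Lee (2019), hereafter LWL, developed a bootstrap method for this decision. Their extrapolation rule calls for an ensemble of size proportional to $1/\epsilon^2$ to bring the mean-squared error within $\epsilon$ of its limit.

This paper asks how far that requirement can be lowered. The method of LWL uses labeled data to measure the gap, but the same labels can also be used to reduce it. We prove a lower bound for every way of doing so, and construct a method that attains it.

### 1.1 Background and setup

**Randomized regression ensembles.** Let $\mathcal D$ be a training set of $n$ points in $\mathcal X\times\mathbb R$. As in LWL, the members of the ensemble have the form
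$$T_i(x)=\varphi(x;\mathcal D,\xi_i),\qquad i=1,\dots,t,\tag{1.1}$$
where the $\xi_i$ are i.i.d. and independent of $\mathcal D$. We call the $T_i$ trees, although no tree structure is needed. Their average is $\bar T_t$, and the infinite ensemble is $\vartheta(x)=\mathbb E[T_1(x)\mid\mathcal D]$.

**Algorithmic convergence.** Let $\nu$ be the law of a test point $(X,Y)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\nu)$. Put $\psi(f)=\|y-f\|^2$ and $\mathrm{mse}_\infty=\psi(\vartheta)$. Then
$$\psi(\bar T_t)-\mathrm{mse}_\infty=2\langle\vartheta-y,\bar T_t-\vartheta\rangle+\|\bar T_t-\vartheta\|^2.\tag{1.2}$$
The expectation of this gap is $O(1/t)$. Its upper quantiles have order $1/\sqrt t$ whenever the first term is non-degenerate.

**The problem to be solved.** Suppose that $m$ independent hold-out points from $\nu$ are available. An *aggregation rule* is any measurable, possibly randomized, map from $\mathcal D$, the functions $T_1,\dots,T_t$, and the hold-out sample to a square-integrable predictor $\hat f$. The rule need not be linear in the trees. It treats the base algorithm as a black box, so it is not given $\varphi$ or the algorithm's internal random seeds. We seek the smallest $(1-\alpha)$-quantile of $\psi(\hat f)-\mathrm{mse}_\infty$ that a rule can guarantee.

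### 1.2 Related work and contributions

For equal weights, Scornet (2016) bounded the expected gap. Its distribution was studied by Lopes (2019) for classification and by LWL for regression. Du et al. (2023) estimate the risk of the average from out-of-bag errors of single trees and of pairs, and we borrow their use of pairs. Chen, Yu and Zhang (2023) choose unequal weights by a Mallows criterion and prove asymptotic optimality relative to the best weights. These results do not give an optimal rate for approaching the infinite ensemble.

The closest rates come from approximation and aggregation theory. When the target is known, the arguments of Maurey, Jones (1992) and Barron (1993) give squared approximation error $O(1/t)$. When weights are learned for $t$ random features, Rahimi and Recht (2008) obtain excess risk $O(t^{-1/2}+m^{-1/2})$. Bach (2017) and Rudi and Rosasco (2017) improve the first term to $1/t$, up to logarithms. Those bounds retain an estimation error that does not vanish as $t\to\infty$, as do the optimal rates of aggregation (Tsybakov, 2003; Lecué and Rigollet, 2014). Audibert (2007) showed in another setting that an average can be optimal in expectation and suboptimal in deviation.

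**Contributions.** We give matching non-asymptotic lower and upper bounds for the convergence gap, including the leading constant. To our knowledge, neither the joint rate in $(t,m)$ nor its phase transition has been identified before. We also show that the rate is available from out-of-bag samples, without any stability assumption on the base algorithm.

Several ingredients are classical. Our penalty is Owen's (1988) empirical likelihood, whose use in optimization is studied by Lam and Zhou (2017). The lower bounds use two-point testing and an unobserved rare event, as is common in mean estimation (Devroye et al., 2016). The upper bound adapts Marton's (1986) idea of conditioning on the bad event. Here the conditional likelihood ratios supply weights for the trees, which yields a sharp tail bound in any dimension.

**Outline.** Section 2 describes the method, Section 3 states the results, and Section 4 discusses cost. The proofs are in the appendices.

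## 2. Methodology

### 2.1 Reweighting with hold-out samples

The slow term in (1.2) is linear, and a small tilt of the weights in the right direction can offset it. An error in the estimated direction is then multiplied by the size of the tilt. This is why the two sample sizes will enter through their product.

Let $\mathcal W$ be the set of positive weight vectors summing to one. For $w\in\mathcal W$, define
$$T_w=\sum_{i=1}^t w_iT_i,\qquad \Pi(w)=-\sum_{i=1}^t\log(tw_i).$$
Then $\psi(T_w)=w^\top Gw$, where $G_{ik}=\langle y-T_i,y-T_k\rangle$.

> **Algorithm 1.** Given a penalty $\rho>0$:
>
> - Let $\hat G_{ik}$ be the hold-out average of $(Y-T_i(X))(Y-T_k(X))$.
> - Let $\hat w$ minimize $w^\top\hat Gw+\rho\,\Pi(w)$ over $\mathcal W$.
>
> **Return** $T_{\hat w}$.

A minimizer exists because $\Pi$ diverges at the boundary of $\mathcal W$.

### 2.2 Using out-of-bag samples

In bagging and random forests, $T_i$ depends on $\mathcal D$ only through a bootstrap sample of size $n$. Let $O_i\subset\{1,\dots,n\}$ index the points that this sample omits. The out-of-bag version of Algorithm 1 uses
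$$\hat G_{ik}=\frac1{|O_i\cap O_k|}\sum_{j\in O_i\cap O_k}(Y_j-T_i(X_j))(Y_j-T_k(X_j)),\tag{2.1}$$
with the value zero if the intersection is empty. This matrix need not be positive semidefinite. Our guarantee holds at every stationary point of the objective on $\mathcal W$, so a global minimum is not required.

## 3. Main results

**Assumptions.** Fix positive numbers $\tau\le K$ and $v\le M^2$.

**A1.** The ensemble has the form (1.1).

**A2.** Conditionally on $\mathcal D$, almost surely,
$$|Y-\vartheta(X)|\le K,\qquad \mathbb E[(Y-\vartheta(X))^2\mid X]\le\tau^2,$$
$$\sup_x|T_1(x)-\vartheta(x)|\le M,\qquad \mathbb E\|T_1-\vartheta\|^2\le v.$$

If labels and predictions lie in $[0,1]$, then A2 holds for every $\mathcal D$ and $\nu$ with $K=\tau=M=1$ and $v=1/4$. This covers CART with labels in $[0,1]$.

**Notation.** Positive constants $c,c_0,C$ depend only on $(K,\tau,M,v)$. Put $L=\log(1/\alpha)$, and define
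$$\rho(t,m)=\max\left\{\frac{2\tau M}{t},\ \sqrt{\frac{v^2}{t^2}+\frac{4v\tau^2}{tm}}-\frac vt\right\}\ \asymp\ \frac1t+\frac1{\sqrt{tm}},$$
$$\delta=\frac1{\sqrt L}+\Big(\frac{L+\log t}{t}\Big)^{1/4}+\sqrt{\frac Lm}.$$
For $\mathcal X=[0,1]$ and any fixed $\mathcal D$, define the minimax gap
$$R(t,m,\alpha)=\inf_{\hat f}\ \sup_{(\varphi,\nu)}\ \inf\Big\{q:\ \mathbb P\big(\psi(\hat f)-\mathrm{mse}_\infty\le q\mid\mathcal D\big)\ge1-\alpha\Big\}.$$
The supremum is over all models satisfying A1 and A2. The probability is over the trees, the hold-out sample and any randomization of the rule.

**Theorem 3.1 (lower bound).** *If $\alpha\le1/4$ and $L\le c_0\min(t,m)$, then*
$$R(t,m,\alpha)\ \ge\ \max\{c,\,1-C\delta\}\ L\,\rho(t,m).$$
*Without labels, $R(t,0,\alpha)\ge c\sqrt{L/t}$ whenever $\alpha\le 1/4$ and $L\le c_0t$.*

**Theorem 3.2 (attainment).** *Suppose A1 and A2 hold, with $\mathcal X$ arbitrary. Run Algorithm 1 with $\rho=\rho(t,m)$. For every $\alpha\le1/4$ with $L\le c_0\min(t,m)$,*
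$$\mathbb P\Big(\psi(T_{\hat w})-\mathrm{mse}_\infty\le(1+C\delta)\,L\,\rho(t,m)\ \Big|\ \mathcal D\Big)\ge1-\alpha.$$

**Remarks.** At a fixed level such as $\alpha=0.1$, the theorems give $R\asymp 1/t+1/\sqrt{tm}$ for large $t$ and $m$. If $L\to\infty$ and $L=o(\min(t,m))$, they give
$$R(t,m,\alpha)=(1+o(1))\,\log(1/\alpha)\,\rho(t,m),$$
with no restriction on the ratio $t/m$. The algorithm does not depend on $\alpha$.

The first term in $\rho(t,m)$ is the larger one exactly when
$$\frac tm\le\frac{M^2}{v}+\frac M\tau .$$
In this range, the obstacle is a rare useful tree that was never drawn, and more labels do not improve the leading term. Beyond it, the obstacle is that trees and labels together cannot reveal in which direction the average should be corrected.

**Theorem 3.3 (no hold-out set).** *Let $\mathcal D$ consist of $n$ i.i.d. points from $\nu$. Suppose the trees are trained on bootstrap samples, and A1 and A2 hold for every $\mathcal D$. Let $\hat w$ be any stationary point for the matrix (2.1) and the penalty $\rho(t,n)$. If $\alpha\le1/4$ and $L+\log t\le c_0\min(t,n)$, then with probability at least $1-\alpha$ over $\mathcal D$ and the trees,*
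$$\psi(T_{\hat w})-\mathrm{mse}_\infty\le\Big(1+C\delta+C\min\{1,t/n\}\Big)\,L\,\rho(t,n),$$
*where $\delta$ is evaluated at $m=n$. The lower bound of Theorem 3.1, with $m=n$, holds in this setting for every rule that sees $\mathcal D$, the trees and the bootstrap indices.*

**Remarks.** The out-of-bag method therefore has the optimal order throughout this range. It also has the optimal constant $2\tau M$ when $t=o(n)$ and $\delta\to0$. We do not determine the out-of-bag constant when $t\gtrsim n$.

For a statement conditional on $\mathcal D$, apply the theorem at level $\alpha^2$. By Markov's inequality, the conditional failure probability is then at most $\alpha$ for all training sets outside a set of probability $\alpha$.

The lower bounds are worst-case statements over base algorithms. They do not assert that CART is a worst case.

## 4. Computation and ensemble size

With hold-out samples, the objective is strictly convex. Once the predictions are stored, one gradient costs $O(tm)$ operations, the same as one bootstrap replicate in LWL. Forming the matrix (2.1) costs $O(t^2n)$.

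Solving $L\rho(t,m)\le\epsilon$ gives
$$t\ \ge\ \max\left\{\frac{2\tau ML}{\epsilon},\ \frac{4v\tau^2L^2}{m\epsilon^2}-\frac{2vL}{\epsilon}\right\}.$$
At a fixed confidence level, the required number of trees thus falls from order $1/\epsilon^2$ to order $1/\epsilon+1/(m\epsilon^2)$. For example, a random forest with bounded labels comes within $1/n$ of its infinite version using $O(n)$ reweighted trees. The worst-case requirement for equal weights has order $n^2$.

## Appendices

**Outline of proofs.** Appendix A deduces the theorems from the primary lemmas in Appendix B. Appendix C contains a scalar inequality, and Appendix D states background results.

**Notation and conventions.** We assume that all maps are measurable and that $L_2(\nu)$ is separable. Constants $c$ and $C$ may change between occurrences. The constant $c_0$ is taken small enough that $\delta\le3$. Note that $L\ge1$ and $\delta L\ge\sqrt L$. Except in the proof of Theorem 3.3, we condition on $\mathcal D$.

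Write $\rho=\max(\rho_1,\rho_2)$, where $\rho_1=2\tau M/t$ and $\rho_2>0$ solves
$$\rho_2^2+\frac{2v\rho_2}{t}=\frac{4v\tau^2}{tm}.\tag{0.1}$$
Set $\lambda=1/\rho$, $\kappa=2\lambda/t$ and $\theta^2=\tau^2\kappa v/(1+\kappa v)$. Since $\rho\ge\rho_1$ and $\rho\ge\rho_2$,
$$\kappa\tau M\le1,\qquad \frac{2\lambda\theta^2}{m}=\frac{4v\tau^2}{tm(\rho^2+2v\rho/t)}\le1.\tag{0.2}$$
It follows that $\kappa\le C\theta^2$ and
$$\kappa^2t=2\lambda\kappa\le Cm.\tag{0.3}$$

Let $r=y-\vartheta$, $W_i=T_i-\vartheta$ and $V_i=T_i-\bar T_t$. Put $\ell(u)=u-1-\log u$, so that $\Pi(w)=\sum_i\ell(tw_i)$ on $\mathcal W$. Let $\Delta=\hat G-G$, with largest absolute entry $\|\Delta\|_{\max}$, and put
$$e_i=\frac1{t^2}\sum_{j,k}\Delta_{jk}-\frac1t\sum_k\Delta_{ik}.$$
The gap will be split into a contribution from the trees and one from the labels:
$$A(k)=\inf_{w\in\mathcal W}\Big\{\Pi(w)+\frac{kt}2\big(\psi(T_w)-\psi(\vartheta)\big)\Big\},$$
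$$B=\lambda\min_{g\in L_2(\nu)}\Big\{\|g\|^2+\frac\kappa t\sum_i\big(e_i-\langle g,V_i\rangle\big)^2\Big\}.$$

## A. High-level proofs

### A.1 Proof of Theorem 3.1

Lemma B.1 gives $R\ge(1-CL/t)L\rho_1$. Lemma B.2 gives $R\ge\max\{1/50,\,1-C\delta\}L\rho_2$, as well as the bound for $m=0$. Taking the larger bound proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Let $\eta=C_2((L+\log t)/t)^{1/4}$, with $C_2$ chosen below, and let $A=A(\kappa/(1+\eta))$. The constants in the following probability bounds do not depend on $\eta$.

Let $\Omega$ be the event in Lemma B.5. It depends only on the trees and has probability at least $1-\alpha/4$. Lemmas B.4 and B.5 give a constant $C_1$ such that, for $1\le x\le5L$,
$$\mathbb P(A>x+C_1\delta L)\le e^{-x},\qquad \mathbb P(B1_\Omega>x+C_1\delta L\mid\xi_1,\dots,\xi_t)\le e^{-x}.$$
Since $\delta L\ge1$, increasing $C_1$ by one extends both bounds to $0\le x\le5L$. Define
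$$\tilde A=\min\{(A-C_1\delta L)_+,5L\},\qquad \tilde B=\min\{(B1_\Omega-C_1\delta L)_+,5L\}.$$
The variable $\tilde A$ is a function of the trees and is stochastically dominated by a standard exponential variable. Conditionally on the trees, $\tilde B$ is dominated in the same way. Hence
$$\mathbb P(\tilde A+\tilde B>s)\le(1+s)e^{-s}.$$
At $s=L+3\sqrt L<5L$, the right side is at most $\alpha/2$. So, with probability at least $1-3\alpha/4$,
$$A_++B\le(1+C\delta)L.\tag{A.1}$$

Given the trees, each $\Delta_{ik}$ is a centered average of $m$ bounded i.i.d. variables. Hoeffding's inequality, a union bound and (0.3) show that, with probability at least $1-\alpha/4$,
$$\kappa\|\Delta\|_{\max}\le C\kappa\sqrt{\frac{L+\log t}m}\le C\sqrt{\frac{L+\log t}t}.\tag{A.2}$$

When (A.1) and (A.2) hold, $B\le CL$, so condition (B.1) holds if $C_2$ is large. Also $\eta\le1$ if $c_0$ is small. Lemma B.3 now gives
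$$\lambda\big(\psi(T_{\hat w})-\psi(\vartheta)\big)\le(1+\eta)^2(A_++B)\le(1+C\delta)L.\qquad∎$$

### A.3 Proof of Theorem 3.3

Take $m=n$ in the notation above. For $n\ge2$,
$$\mathbb E|O_i\cap O_k|\ge n(1-1/n)^{2n}\ge n/16.$$
This cardinality depends on at most $2n$ independent draws, each of which can change it by at most one. By Lemma D.1, all the intersections have size at least $n/32$, except with probability $t^2e^{-n/1024}\le\alpha/4$.

Fix $\xi_1,\dots,\xi_t$ in this event. Given also the points used to train $T_i$ and $T_k$, the points indexed by $O_i\cap O_k$ are i.i.d. from $\nu$. Moreover, $|Y-T_i(X)|\le K+M$ almost surely. Hoeffding's inequality therefore gives
$$\mathbb E\big[\exp(cn\Delta_{ik}^2)\mid\xi_1,\dots,\xi_t\big]\le2.\tag{A.3}$$
A union bound yields (A.2), except with probability $\alpha/4$.

By Jensen's inequality, (A.3) also holds with $\Delta_{ik}^2$ replaced by $t^{-2}\sum_{i,k}\Delta_{ik}^2$. Thus this average is at most $CL/n$, except with probability $\alpha/4$. Taking $g=0$ in the definition of $B$ and using (0.2) and (0.3), we obtain
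$$B\le\frac{\kappa^2}2\sum_ie_i^2\le\frac{\kappa^2t}2\cdot\frac1{t^2}\sum_{i,k}\Delta_{ik}^2\le C\min\{1,t/n\}\,L.$$

Finally, Lemma B.4, applied conditionally on $\mathcal D$, gives $A(\kappa/(1+\eta))\le(1+C\delta)L$ except with probability $\alpha/4$. Lemma B.3, with $\eta$ chosen as before, proves the upper bound.

For the lower bound, use the models of Lemmas B.1 and B.2, in which the trees ignore the training data. The set $\mathcal D$ then acts as a hold-out sample of size $n$, and the bootstrap indices are independent randomization. ∎

## B. Primary lemmas

In the first two lemmas, $X$ is uniform on $[0,1]$ and the conditions of Theorem 3.1 hold.

**Lemma B.1.** *We have $R(t,m,\alpha)\ge2\tau Mp-M^2p^2$, where $p=L/(t+L)$.*

*Proof.* Let $\chi_1,\chi_2,\dots$ be the Rademacher functions, so that the $\chi_j(X)$ are independent symmetric signs. In model $j$, let $Y=\tau\chi_j(X)$. Let each tree equal $M\chi_j$ with probability $p$, and zero otherwise. Then A2 holds for small $c_0$, and $\mathrm{mse}_\infty=(\tau-Mp)^2$.

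Draw the model index $J$ uniformly from $\{1,\dots,N\}$. All the trees vanish with probability $(1-p)^t>\alpha$, independently of $J$ and the hold-out sample. On this event, given the inputs of the rule, $J$ is uniform on the set $S$ of indices that fit all $m$ labels. The variable $|S|-1$ is binomial with parameters $N-1$ and $2^{-m}$, so $|S|\to\infty$ in probability as $N\to\infty$.

Fix $\gamma>0$. If $\psi(f)\le\tau^2-\gamma$ in model $j$, then $f\ne0$ and
$$2\tau\langle f,\chi_j\rangle\ge\gamma+\|f\|^2\ge2\sqrt\gamma\,\|f\|.$$
By Bessel's inequality, a given $f$ can satisfy this for at most $\tau^2/\gamma$ indices. So, for large $N$, the event $\psi(\hat f)>\tau^2-\gamma$ has average probability greater than $\alpha$ over the $N$ models. Its probability therefore exceeds $\alpha$ in at least one of them. Subtract $\mathrm{mse}_\infty$ and let $\gamma\downarrow0$. ∎

**Lemma B.2.** *We have $R(t,m,\alpha)\ge\max\{1/50,\,1-C\delta\}L\rho_2$ and $R(t,0,\alpha)\ge c\sqrt{L/t}$.*

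*Proof.* For $0<I\le L$, choose $a,b>0$ such that
$$b=a\Big(1+\frac{t\rho_2}{2v}\Big),\qquad \frac{ta^2}{2v}+\frac{mb^2}{2\tau^2}=I.$$
The first relation gives $\rho_2ta^2/(2v)=ab-a^2$. Together with (0.1), it also gives $\rho_2mb^2/(2\tau^2)=ab$. Hence
$$2ab-a^2=\rho_2I.$$

Consider two models indexed by $\omega=\pm1$. Each tree is a constant function with value $\pm(\sqrt v-a)$ and mean $\omega a$. The label is independent of $X$, takes the values $\pm(\tau-a)$, and has mean $\omega b$. Since $a\le\sqrt{2vL/t}$ and $b\le\tau\sqrt{2L/m}$, both models are well defined and satisfy A2 for small $c_0$.

If $\omega\int\hat f\le0$, Jensen's inequality gives
$$\psi(\hat f)-\mathrm{mse}_\infty\ge b^2-(b-a)^2=2ab-a^2.$$
It remains to bound the probability of this event from below.

Put $p=a/(\sqrt v-a)$ and $p'=b/(\tau-a)$. Let $s_i$ and $s_j'$ be the signs of the trees and labels, and let $\mathbb P_0$ be the law under which these signs are independent and symmetric. The likelihood ratio of model $\omega$ to $\mathbb P_0$ is $\exp(-H+\omega S)$, where
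$$H=-\tfrac t2\log(1-p^2)-\tfrac m2\log(1-p'^2),\qquad S=\operatorname{artanh}(p)\sum_is_i+\operatorname{artanh}(p')\sum_js_j'.$$
Taylor expansion shows that both $H$ and $\mathbb E_0S^2/2$ are at most
$$\big(1+C\sqrt{L/t}+CL/m\big)I\le\min\{2,\,1+C\delta\}\,I.$$
Consequently,
$$\mathbb P_+\Big(\int\hat f\le0\Big)+\mathbb P_-\Big(\int\hat f\ge0\Big)\ge\mathbb E_0e^{-H-|S|}\ge e^{-H-2\sqrt I}.$$

The right side exceeds $2\alpha$ if $H+2\sqrt I<L-\log2$. This holds for $I=L/50$, because $L\ge\log4$. It also holds for $I=(1-(C+3)\delta)L$ when this number is positive, because $\delta L\ge\sqrt L$. In either case, one of the models has gap at least $\rho_2I$ with probability greater than $\alpha$.

For $m=0$, use the same argument with $b=\tau/2$, $I=L/50$ and $a=\sqrt{2vI/t}$. The label terms in $H$ and $S$ are absent, and $2ab-a^2\ge\tau a/2$. ∎

**Remark.** The next lemma is deterministic, and it applies to any symmetric matrix $\hat G$.

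**Lemma B.3.** *Let $0<\eta\le1$, and suppose that*
$$2\kappa\|\Delta\|_{\max}+2M\sqrt{2\kappa B/t}\le\eta^2/16.\tag{B.1}$$
*Then every stationary point $\hat w\in\mathcal W$ of $w^\top\hat Gw+\rho\Pi(w)$ satisfies*
$$\lambda\big(\psi(T_{\hat w})-\psi(\vartheta)\big)\le(1+\eta)\,A\big(\kappa/(1+\eta)\big)+(1+\eta)^2B.$$

*Proof.* Fix $w\in\mathcal W$. Put $d=\hat w-w$, $f_d=\sum_id_iV_i$, $\hat u_i=t\hat w_i$ and $u_i=tw_i$. Since $\sum_id_i=0$, stationarity gives
$$2\lambda\,d^\top\hat G\hat w=\sum_i\Big(1-\frac{u_i}{\hat u_i}\Big)=\Pi(w)-\Pi(\hat w)-\sum_i\ell(u_i/\hat u_i).$$
We also have the identity
$$\psi(T_{\hat w})-\psi(T_w)=2d^\top\hat G\hat w-2d^\top\Delta\hat w-\|f_d\|^2.$$

We bound its last two terms in turn. Let $w^0$ denote the equal weights. Pinsker's inequality gives $\|w-w^0\|_1^2\le2\Pi(w)/t$, and likewise for $\hat w$. Hence
$$\|d\|_1\|\hat w-w^0\|_1\le3\big(\Pi(w)+\Pi(\hat w)\big)/t.$$
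Writing $\hat w=w^0+(\hat w-w^0)$, we obtain
$$-2\lambda\,d^\top\Delta\hat w\le\kappa\sum_ie_i(\hat u_i-u_i)+3\kappa\|\Delta\|_{\max}\big(\Pi(w)+\Pi(\hat w)\big).$$
Here $3\kappa\|\Delta\|_{\max}\le\eta/2$ by (B.1).

Next, let $g$ attain the minimum defining $B$. Since $\lambda\|f_d-g\|^2\ge0$,
$$-\lambda\|f_d\|^2\le\lambda\|g\|^2-\kappa\sum_i\langle g,V_i\rangle(\hat u_i-u_i).$$

Put $x_i=\kappa(e_i-\langle g,V_i\rangle)$. Combining these displays gives
$$\begin{aligned}\lambda\big(\psi(T_{\hat w})-\psi(T_w)\big)\le{}&(1+\eta)\Pi(w)+\lambda\|g\|^2\\&+\sum_i\Big\{x_i(\hat u_i-u_i)-\ell(u_i/\hat u_i)-\frac\eta2\big(\ell(u_i)+\ell(\hat u_i)\big)\Big\}.\end{aligned}$$
We have $|e_i|\le2\|\Delta\|_{\max}$, $\|V_i\|\le2M$ and $\lambda\|g\|^2\le B$. Thus (B.1) implies $|x_i|\le\eta^2/16$. By Lemma C.1, the sum is at most $(1+\eta)^2\sum_ix_i^2/2$. Also,
$$\lambda\|g\|^2+\tfrac12\sum_ix_i^2=B.$$
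Add $\lambda(\psi(T_w)-\psi(\vartheta))$ to both sides and take the infimum over $w$. ∎

**Remark.** The next lemma is the key step. The coefficient one in front of $x$ is what gives the sharp constant.

**Lemma B.4.** *For $0<k\le1/(\tau M)$ and $x\ge1$,*
$$\mathbb P\Big(A(k)>x+C\big(\sqrt x+x^2/t\big)\Big)\le e^{-x},$$
*where $C$ does not depend on $k$.*

*Proof.* Let $E$ be any event determined by $\xi_1,\dots,\xi_t$ with $\mathbb P(E)\ge e^{-x}$, and let $Q=\mathbb P(\cdot\mid E)$. We will show that
$$\mathbb E_QA(k)\le x+C(\sqrt x+x^2/t).\tag{B.2}$$
If the lemma failed, taking $E$ to be the event in its statement would contradict (B.2).

*Step 1: a bound for unnormalized weights.* For positive numbers $u_1,\dots,u_t$, put $\bar u=t^{-1}\sum_iu_i$ and $Z=\sum_iu_iW_i$. We claim that
$$A(k)\le\sum_i\ell(u_i)-k\langle r,Z\rangle+C\Big(\frac{\|Z\|^2}t+t(\bar u-1)^2\Big).\tag{B.3}$$

Suppose $\bar u\ge1/2$, and take $w_i=u_i/(t\bar u)$. Then $\Pi(w)=\sum_i\ell(u_i)-t\ell(\bar u)\le\sum_i\ell(u_i)$, and
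$$\frac{kt}2\big(\psi(T_w)-\psi(\vartheta)\big)=\frac{k\|Z\|^2}{2t\bar u^2}-\frac{k\langle r,Z\rangle}{\bar u}.$$
The claim follows from $\|r\|\le\tau$ and $|1/\bar u-1|\le2|\bar u-1|$.

Suppose instead that $\bar u<1/2$. Equal weights give $A(k)\le Ct$. Also $k|\langle r,Z\rangle|\le t/2$ and $t(\bar u-1)^2\ge t/4$, so (B.3) holds again.

*Step 2: weights from likelihood ratios.* Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$, and write $\mathbb E_i$ for expectation under $\mathbb P$ given $\mathcal F_{i-1}$. Define
$$q_i=\frac{\mathbb P(E\mid\mathcal F_i)}{\mathbb P(E\mid\mathcal F_{i-1})},$$
with $q_i=1$ if the denominator vanishes. Given $\mathcal F_{i-1}$, the law of $\xi_i$ under $Q$ has density $q_i$ with respect to its original law. Moreover, $\prod_iq_i=1/\mathbb P(E)$ holds $Q$-almost surely.

Set
$$U=4\sqrt x,\qquad u_i=\min\{1/q_i,U\},\qquad\pi_i=\mathbb E_i(1-Uq_i)_+,\qquad S=\sum_i\pi_i.$$
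Since $q_iu_i=1-(1-Uq_i)_+$ and $\mathbb E_iW_i=0$, we have
$$\mathbb E_Q[u_i\mid\mathcal F_{i-1}]=1-\pi_i,\qquad\big\|\mathbb E_Q[u_iW_i\mid\mathcal F_{i-1}]\big\|\le M\pi_i,\qquad\mathbb E_Q[u_i^2\mid\mathcal F_{i-1}]\le U.\tag{B.4}$$

*Step 3: control of $S$.* Since $U\ge4$,
$$\pi_i\le4\,\mathbb E_i(1-\sqrt{q_i})^2=8\big(1-\mathbb E_i\sqrt{q_i}\big).$$
The product $\prod_i(\sqrt{q_i}/\mathbb E_i\sqrt{q_i})$ has mean one under $\mathbb P$. On $E$, it is at least $\mathbb P(E)^{-1/2}e^{S/8}$. Therefore
$$\mathbb E_Qe^{S/8}\le\mathbb P(E)^{-1/2}\le e^{x/2}.$$
It follows that $\mathbb E_QS\le Cx$ and $\mathbb E_QS^2\le Cx^2$.

*Step 4: taking expectations.* Under $Q$, split each of $Z$ and $t(\bar u-1)$ into a martingale and its predictable part. Orthogonality of martingale increments and (B.4) give
$$\mathbb E_Q\|Z\|^2+\mathbb E_Q\big[t^2(\bar u-1)^2\big]\le C(tU+x^2).$$
Next, (B.4) and $k\tau M\le1$ give $\mathbb E_Q[-k\langle r,Z\rangle]\le\mathbb E_QS$. Also $\mathbb E_Q\sum_i(u_i-1)=-\mathbb E_QS$. These two terms cancel, so
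$$\begin{aligned}\mathbb E_Q\Big[\sum_i\ell(u_i)-k\langle r,Z\rangle\Big]&\le\mathbb E_Q\sum_i(-\log u_i)\\&=\log\frac1{\mathbb P(E)}+\mathbb E_Q\sum_i\mathbb E_i\Big[q_i\log_+\frac1{Uq_i}\Big]\\&\le x+\frac{\mathbb E_QS}U.\end{aligned}$$
The last step uses $z\log(1/z)\le1-z$ with $z=Uq_i$.

Substituting into (B.3) gives $\mathbb E_QA(k)\le x+C(x/U+U+x^2/t)$, which is (B.2). ∎

**Lemma B.5.** *Under the conditions of Theorem 3.2, there is an event $\Omega$, determined by the trees, with $\mathbb P(\Omega)\ge1-\alpha/4$ and the following property. On $\Omega$, for $1\le x\le5L$,*
$$\mathbb P(B>x+C\delta L\mid\xi_1,\dots,\xi_t)\le e^{-x}.$$

*Proof.* Put $\hat v=t^{-1}\sum_i\|V_i\|^2\le t^{-1}\sum_i\|W_i\|^2$. Let $\Omega$ be the event that
$$\hat v\le v\big(1+C\sqrt{L/t}\big)\qquad\text{and}\qquad\|\bar T_t-\vartheta\|\le C\sqrt{L/t}.$$
It has the required probability by Lemma D.1 and the bound $\mathbb E\|\bar T_t-\vartheta\|\le\sqrt{v/t}$. Fix the trees in $\Omega$.

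Let $\nu_m$ be the empirical law of the hold-out sample, and put $\bar r=y-\bar T_t$. Then $e_i=(\nu_m-\nu)(\bar rV_i)$. Let $N$ be the matrix with entries $\langle V_i,V_k\rangle+(t/\kappa)1\{i=k\}$. The usual formula for the minimum of a ridge objective gives $B=\lambda\,e^\top N^{-1}e$. Hence $B=\lambda F^2$, where
$$F=\sup_{a^\top Na\le1}(\nu_m-\nu)(\bar rf_a),\qquad f_a=\sum_ia_iV_i.$$

The constraint reads $\|f_a\|^2+(t/\kappa)\|a\|_2^2\le1$. Since $\|f_a\|^2\le t\hat v\|a\|_2^2$, it implies
$$\|f_a\|^2\le\frac{\kappa\hat v}{1+\kappa\hat v},\qquad\sup_{\mathcal X}|f_a|\le2M\sqrt\kappa.$$
Thus $|\bar rf_a|\le C\sqrt\kappa$. By A2 and $\kappa\le C\theta^2$,
$$\|\bar rf_a\|\le\tau\|f_a\|+2M\sqrt\kappa\,\|\bar T_t-\vartheta\|\le\theta\big(1+C\sqrt{L/t}\big).$$
In addition, $\mathbb EF^2\le(\kappa/t)\sum_i\mathbb Ee_i^2\le C\kappa/m$.

Apply Lemma D.2 to a countable dense set of vectors $a$, and use (0.2) and (0.3). With conditional probability at least $1-e^{-x}$,
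$$\sqrt B\le\big(1+C\sqrt{L/t}\big)\sqrt x+C+\frac{Cx}{\sqrt m}\le\sqrt x+C\delta\sqrt L.$$
Squaring completes the proof. ∎

## C. Secondary lemma

**Lemma C.1.** *If $0<\eta\le1$, $|x|\le\eta^2/16$ and $u,\hat u>0$, then*
$$x(\hat u-u)-\ell(u/\hat u)-\frac\eta2\big(\ell(u)+\ell(\hat u)\big)\le\frac{(1+\eta)^2x^2}2.$$

*Proof.* Suppose first that $\max(u,\hat u)\le1+\eta$. Taylor's formula for $-\log$ gives
$$\ell(u/\hat u)\ge\frac{(\hat u-u)^2}{2(1+\eta)^2},$$
and the result follows by completing the square.

Otherwise, let $z$ be whichever of $u$ and $\hat u$ is farther from one. Then $|z-1|>\eta$ and $|\hat u-u|\le2|z-1|$. The elementary bound $\ell(z)\ge(z-1)^2/(2\max(1,z))$ gives $\ell(z)\ge\eta|z-1|/4$. Therefore
$$\frac\eta2\,\ell(z)\ge\frac{\eta^2}{16}|\hat u-u|\ge x(\hat u-u),$$
and the left side of the stated inequality is at most zero. ∎

## D. Background results

The first result is the bounded differences inequality (McDiarmid, 1989). It includes Hoeffding's inequality for averages.

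**Lemma D.1.** *Let $F$ be a function of $N$ independent variables that changes by at most $b$ when any one of them is changed. Then $\mathbb P(F-\mathbb EF\ge s)\le\exp(-2s^2/(Nb^2))$ for all $s>0$. The same bound holds for $\mathbb EF-F$.*

The second is due to Bousquet (2002).

**Lemma D.2.** *Let $\nu_m$ be the empirical law of $m$ i.i.d. points from $\nu$. Let $F=\sup_h(\nu_m-\nu)h$ over a countable class with $|h-\nu h|\le b$ and $\operatorname{var}_\nu(h)\le s^2$. With probability at least $1-e^{-x}$,*
$$F\le\mathbb EF+\sqrt{\frac{2x(s^2+2b\,\mathbb EF)}m}+\frac{bx}{3m}\le s\sqrt{\frac{2x}m}+2\,\mathbb EF+\frac{4bx}{3m}.$$
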